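# When Dual Decomposition Can Terminate Exactly in a Number of Rounds Bounded by the Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual decomposition usually satisfies the coupling constraints only in the limit, and bounds on its number of rounds involve a condition number or the bit length of the data. We ask whether a coordinator that knows the costs and the coupling equations, but not the local polyhedra, can reach an exact optimum in a number of rounds bounded by the dimensions alone. The data are arbitrary real numbers and arithmetic is exact.

For strictly convex quadratic costs and coupling blocks of full column rank, we give a randomized method that is always correct. It needs polynomially many rounds and operations in expectation, plus at most $m+1$ explicit master problems, where $m$ is the number of local inequalities. Its core is a procedure that recovers a violated facet exactly from Euclidean projections. Without the rank condition, no bound in the dimensions exists for any rule that observes only resource use and costs, even with three variables and one coupling equation. For linear costs, bounded local polyhedra and vertex solutions of the subproblems, polynomially many rounds suffice without the rank condition, if phase-one pricing is allowed and the coordinator's computation is unrestricted.

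*Keywords:* Quadratic programming, Dual decomposition, Finite termination, Active set, Oracle complexity

## 1. Introduction

In dual decomposition, a coordinator announces multipliers for the coupling constraints, and the subsystems answer by solving their local problems. The answers generally violate the coupling constraints at every finite iteration. This is a serious drawback in model predictive control, where a feasible input is needed after a number of rounds fixed in advance.

Dai, Bourdais and Guéguen [1] address it by reading candidate active sets from dual gradient iterates and solving auxiliary programs on them. They point out that an optimal active set may never be encountered. For tolerances above an instance-dependent threshold, they obtain a feasible suboptimal solution in finitely many iterations, without a bound on that number. Their work raises a basic question: can dual iterations, combined with exact solves at the coordinator, be made to stop at an exact optimum after a number of rounds that does not depend on the numerical data?

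The available guarantees do depend on the data. Accelerated dual gradient methods have bounds in terms of the tolerance, the spectrum and the multipliers [2, 3]. Active set identification times, including recent ones for degenerate problems, involve instance-dependent constants [4]. The ellipsoid method is exact in the oracle model, with a number of calls depending on the bit length of the polyhedron [5], even after the dependence on the objective is removed [6]. Dadush, Végh and Zambelli [7] replace the bit length by the logarithm of a condition number.

Bounds in the dimensions alone are known under other forms of access. Parametric search handles a fixed number of side constraints by simulating the steps of the subproblem algorithm [8]. Strongly polynomial algorithms exist for explicitly given, structured quadratic programs [9, 10]. Probing reconstructs a polytope, but with a number of probes that grows with its number of vertices [11].

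The contributions of this paper are threefold. In all three, the local polyhedra are hidden from the coordinator and arithmetic is exact.

1. For strictly convex costs and coupling blocks of full column rank, exact termination takes polynomially many rounds and operations in expectation, plus at most $m+1$ explicit master problems (Theorem 2). No Slater condition, linear independence of active constraints or strict complementarity is needed. The main step recovers a violated facet from polynomially many projections (Theorem 1).
2. If the rank condition is dropped, no rule that observes only resource use and costs admits any bound in the dimensions, even with randomization (Theorem 3).
3. For linear costs, bounded polyhedra and vertex solutions, polynomially many rounds suffice for any number of coupling equations and without the rank condition (Theorem 4). This result uses phase-one pricing and does not bound the coordinator's computation.

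To our knowledge, Theorems 2 and 4 are the first bounds for exact black-box decomposition that are polynomial in the dimensions and independent of all numerical data.

Section 2 sets up the model and proves a counting lemma. Section 3 develops the facet procedure. Sections 4 and 5 treat strictly convex and linear costs, and Section 6 concludes.

*Notation:* $B(w,\rho)$ is the closed ball of the Euclidean norm $\|\cdot\|$, and $\Pi$ is the projection onto the polyhedron under discussion. The length of a polynomial is the sum of the absolute values of its coefficients.

## 2. Problem statement and fundamentals

### 2.1. Problem statement and main objective

We consider

$$\mathcal J^*=\min_y\ \sum_{i=1}^p \mathcal J_i(y_i)\quad\text{s.t.}\quad \sum_{i=1}^p A_iy_i=b,\qquad y_i\in Y_i=\{y_i: C_iy_i\le d_i\}, \tag{1}$$

where $\mathcal J_i(y_i)=\frac12y_i^TR_iy_i+c_i^Ty_i$, $R_i\succeq0$, and each $Y_i$ is nonempty. In total there are $n$ variables, $m\ge1$ local inequalities and $q\ge1$ coupling equations. The coordinator knows the dimensions and $R_i,c_i,A_i,b$. It does not know $C_i,d_i$, since otherwise it could solve (1) without any round.

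**Definition 1 (Round).** The coordinator announces $\theta\in\mathbb R^q$ and $\alpha\in\{0,1\}$. Each subsystem computes

$$y_i\in\arg\min_{y_i\in Y_i}\ \alpha\mathcal J_i(y_i)-\theta^TA_iy_i \tag{2}$$

and replies with its resource use $A_iy_i$ and its cost $\mathcal J_i(y_i)$.

For $\alpha=1$, the replies give the value and a supergradient of the dual function. The choice $\alpha=0$ is the phase-one pricing of Dantzig–Wolfe decomposition. We allow it only for bounded $Y_i$, and Theorem 2 does not use it.

**Definition 2 (Exact termination).** The coordinator terminates exactly if it correctly declares (1) infeasible, outputs an optimal solution, or outputs convex weights that combine the solutions (2) of past rounds into an optimal solution.

Our objective is to bound the number of rounds before exact termination in terms of $n,m,q$ only. An *operation* is an exact arithmetic operation, comparison or square root on real numbers, or the drawing of a uniform random number.

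### 2.2. A bound on repeated squaring

Given $\omega\in\mathbb R^k$, call a number *$D$-simple in $\omega$* if it equals $f(\omega)/g(\omega)$, where $f,g$ are integer polynomials of degree at most $D$ and length at most $2^D$, and $g(\omega)\ne0$. The next lemma is a nonlinear counterpart of a lemma of Goemans used in Radzik's analysis of Newton's method [12].

**Lemma 1.** *Let $D\ge2$, and let $v_1,\dots,v_N$ be $D$-simple in $\omega\in\mathbb R^k$, with $v_1\ge2$ and $v_{j+1}\ge v_j^2$. Then $N=O(k\log(kD))$, uniformly in $\omega$.*

PROOF. Induction gives $v_j\ge2\prod_{i<j}v_i$. Hence any two of the $2^N$ products $\pi_S=\prod_{j\in S}v_j$ differ by a factor of at least 2. Different families of these products therefore have different sums.

Write $v_j=f_j(\omega)/g_j(\omega)$ and $F_S=\prod_{j\in S}f_j\prod_{j\notin S}g_j$, so that $F_S(\omega)=\pi_S\prod_jg_j(\omega)$. The $2^{2^N}$ sums of families of the $F_S$ are distinct integer polynomials. They have degree at most $ND$ and coefficients of absolute value at most $2^{N+ND}$. Counting such polynomials gives

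$$2^N\le (N+ND+2)(ND+1)^k,$$

which implies the claim. ■

## 3. Exact facet identification from projections (EFIP)

In this section $Y\subset\mathbb R^n$, $n\ge2$, is a full-dimensional polyhedron with at most $m$ facets, possibly unbounded. It is accessible only through its projection $\Pi$. Given $z\notin Y$, we seek a facet inequality that $z$ violates.

One projection already gives a separating inequality, but in general it is a combination of several facets. There are infinitely many such combinations and only $m$ facets. Recovering a facet is what will give finite termination.

### 3.1. Estimating a support value

**Lemma 2.** *Let $w\in Y$, $f\in\mathbb R^n$, $\rho>0$, and*

$$V=\max\{f^T(y-w):y\in Y\cap B(w,\rho)\}.$$

*With $O(m^2n^2\log^2(mn))$ projections and polynomially many operations, one finds $y\in Y\cap B(w,\rho)$ whose value $L=f^T(y-w)$ satisfies $L\ge V/12$.*

PROOF. We have $V=0$ if and only if $\Pi(w+f)=w$. Otherwise this projection, moved toward $w$ if necessary, gives a point of $Y\cap B(w,\rho)$ with positive value.

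*A test.* Given $a>0$, put $\tau=\rho^2/(2a)$ and compute

$$\Delta=\Pi(w+\tau f)-w,\qquad \psi=\|\Delta\|,\qquad G=f^T\Delta .$$

Optimality of the projection gives

$$(\tau f-\Delta)^T(y-w-\Delta)\le0\qquad(y\in Y). \tag{3}$$

In particular, $\tau G\ge\psi^2$.

The point $w+\Delta$ is also the projection of $w+\tau f$ onto the affine set defined by the facets tight at $w+\Delta$. Hence $\Delta=\Delta_0+\tau\Delta_1$, where $w+\Delta_0$ is the projection of $w$ onto this set and $\Delta_1$ is the projection of $f$ onto its direction space. These two vectors are orthogonal. With $\chi=\|\Delta_0\|^2$, $\beta=\|\Delta_1\|^2$ and $\gamma=f^T\Delta_0$, we obtain

$$\psi^2=\chi+\beta\tau^2,\qquad G=\gamma+\beta\tau,\qquad \tau\gamma\ge\chi .$$

Let $\mathcal S$ consist of the positive numbers among $\gamma$, $\rho\sqrt\beta$ and $\rho\gamma/\sqrt{2\chi}$, whenever defined, over all faces of $Y$. This set does not depend on $a$. By Cramer's rule, the squares of its elements are $n^{O(1)}$-simple in $O(mn)$ numbers: the facet coefficients, $w$, $f$ and $\rho$. The set $\mathcal S$ is used only in the analysis.

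The test *fails* if $\psi\le\rho$ and $G\le4a$. Then (3) gives $V\le G+\psi\rho/\tau\le6a$.

Otherwise it returns $w+\min\{1,\rho/\psi\}\Delta$, whose value we call $L$. We claim that

$$a\le s\le L\quad\text{for some }s\in\mathcal S. \tag{4}$$

There are three cases.

- If $\psi\le\rho$, then $\beta\tau\le\rho^2/\tau=2a$. Hence $2a\le\gamma\le G=L$.
- If $\psi>\rho$ and $\beta\tau^2\ge\chi$, then $L\ge\rho\psi/\tau\ge\rho\sqrt\beta\ge\rho\psi/(\sqrt2\tau)\ge a$.
- If $\psi>\rho$ and $\beta\tau^2<\chi$, then $L\ge\rho\gamma/\sqrt{2\chi}\ge\rho\sqrt\chi/(\sqrt2\tau)\ge\rho\psi/(2\tau)\ge a$.

*The search.* A phase starts from the current value $L_0$ and tests $a=2L_0$. If this fails, we stop with $V\le12L_0$. Otherwise we obtain $L_1$. We then test $a=L_j^2/L_0$ to obtain $L_{j+1}$, until a test fails. The next phase starts from the last value obtained.

Put $N=mn\log(mn)$. Within a phase, the numbers $s_j$ from (4) satisfy $s_1/L_0\ge2$ and $s_{j+1}/L_0\ge(s_j/L_0)^2$. Apply Lemma 1 to the squares of these ratios, with $L_0$ as one more parameter. It shows that a phase has $O(N)$ tests.

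Let $L^{(j)}$ be the starting value of phase $j$. For each nonfinal phase, the closing failure gives $V\le6(L^{(j+1)})^2/L^{(j)}$, that is,

$$\frac{V}{6L^{(j)}}\ge\Big(\frac{V}{6L^{(j+1)}}\Big)^2 .$$

By (4), there is $s^{(j)}\in\mathcal S\cap[L^{(j)},L^{(j+1)}]$. The numbers $e_j=V/(6s^{(j)})$ are nonincreasing and satisfy $e_j\ge e_{j+2}^2$. Read the even and odd subsequences backwards, and apply Lemma 1 to their squares with $V$ as one more parameter. Only $O(N)$ indices have $e_j\ge2$.

Once $e_j<2$, we have $L^{(j+1)}>V/12$. Every nonfinal phase at least doubles the value, so $O(1)$ phases remain. The total is $O(N^2)$ tests. ■

### 3.2. Normalized coordinates

We next choose coordinates in which $Y$ is well rounded near $\Pi(z)$ and a violated facet is large. The rounding is the barycentric spanner construction of [13]. Sampling a point to avoid kinks is a familiar device; see [14]. Put

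$$M=400n^2,\qquad \eta=\frac1{4m^2n^2}.$$

**Lemma 3.** *With polynomially many projections and operations, one constructs random affine coordinates $y=(u,t)\in\mathbb R^{n-1}\times\mathbb R$ with the following properties. Here $|\cdot|$ is the Euclidean norm of the new coordinates, $\|\cdot\|$ is the original norm multiplied by a known constant, and points are measured from the new origin.*

*(a) $\|v\|\le|v|$ for all $v$, and $|y|\le M(1+\|y\|)$ for all $y\in Y$.*

*(b) With probability at least $1/2$, some facet inequality violated by $z$ has the form*

$$t\le\ell^*(u)=b^*+g^{*T}u,\qquad 0\le b^*\le M,\quad |g^*|\le M,$$

*and $(u,\ell^*(u))\in Y$ whenever $|u|\le\eta$.*

PROOF. Let $w=\Pi(z)$, scale the norm so that $\|z-w\|=1$, and let $K=Y\cap B(w,1)$.

For $j=1,\dots,n$, choose $f_j\neq0$ orthogonal to $x_1-w,\dots,x_{j-1}-w$. Apply Lemma 2 to $\pm f_j$ to find $x_j\in K$ maximizing $|f_j^T(x_j-w)|$ within a factor 12. The matrix with entries $f_i^T(x_j-w)$ is triangular and nonsingular. Expanding determinants shows that $|\det(x_1-w,\dots,x_n-w)|$ is within a factor $12^nn!$ of its maximum over $K^n$.

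Write $y=w+\sum_j\xi_j(x_j-w)$ and apply Lemma 2 to the functions $\pm\xi_j$. If a value of at least 2 is returned, replace $x_j$ by the returned point. This at least doubles the absolute determinant, so it happens $O(n\log n)$ times. At the end, $|\xi_j|\le24$ on $K$.

The simplex $\{\xi\ge0,\ \sum_j\xi_j\le1/2\}$ lies in $Y\cap B(w,1/2)$. It contains the $\xi$-ball of radius $1/(4n)$ around the point $o$ with all $\xi_j=1/(4n)$. Let $|\cdot|$ be $4n$ times the Euclidean norm of $\xi$, and put $M_0=96n^2$. Then $\|v\|\le|v|$, and convexity gives

$$|y-w|\le M_0\max\{1,\|y-w\|\}\qquad(y\in Y). \tag{5}$$

Choose $|\cdot|$-orthonormal coordinates $(u,t)$ with origin $o$ and with $z=(0,t_z)$, $t_z>0$. Call a facet *upper* if its inequality can be written $t\le\ell_i(u)$, and let $H=\min_i\ell_i$. For $|u|\le1$ we have $(u,0)\in Y$. Thus $(u,H(u))\in Y$ and every $\ell_i(u)\ge0$. In particular, the slope of $\ell_i$ has norm at most $\ell_i(0)$.

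The function $\langle z-w,y-w\rangle$ is nonpositive on $Y$, equals 1 at $z$, and is at least $-1/2$ at $o$. Hence $H(0)\le t_z/3$. The point $(0,H(0))$ lies in $K$, so $H(0)\le2M_0$.

Draw $u^\circ$ uniformly from $[-1/(4n),1/(4n)]^{n-1}$, and let $\ell^*$ attain $H(u^\circ)$. Since $|u^\circ|\le1/4$, the slope bounds give

$$\tfrac34\ell^*(0)\le\ell^*(u^\circ)\le\tfrac54H(0).$$

Therefore $\ell^*(0)<t_z$, so $z$ violates this facet. Both $\ell^*(u^\circ)$ and the norm of the slope are at most $M$.

The probability that $u^\circ$ is within distance $\eta$ of a given hyperplane is at most $4\eta n^{3/2}\le1/m^2$. There are at most $m^2/2$ hyperplanes $\{\ell_i=\ell_j\}$. Hence, with probability at least $1/2$, $H=\ell^*$ on the ball of radius $\eta$ around $u^\circ$.

Moving the origin to $(u^\circ,0)$ gives (b). This point lies in $Y\cap B(w,1/2)$, so (5) gives (a). ■

### 3.3. Refinement by dual gradient iterations

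Assume that (b) holds. Write $s(y)=\ell^*(u)-t\ge0$ for the slack of the unknown facet. Define

$$\Gamma=\frac{600nM^2}{\eta^2},\quad \epsilon=\frac1{4\Gamma},\quad \mu=\frac{\epsilon}{2M^2},\quad h=\frac{\mu}{8M^2},\quad T=\frac1{h\epsilon},\quad \Lambda=\frac{100M^4}{\epsilon}.$$

These numbers and their reciprocals are bounded by polynomials in $m,n$, and $T$ is an integer.

Suppose we know $g$ and $0<r\le M$ with $|g-g^*|\le r$. For a target $v$ with $|v|\le\eta$, start from $g_0=g$ and iterate, for $k=0,\dots,T-1$,

$$y_k=(u_k,t_k)=\arg\max_{y\in Y}\ t-g_k^Tu-\tfrac{\mu r}2\|y\|^2, \tag{6a}$$

$$g_{k+1}=g_k+hr\,(u_k-v). \tag{6b}$$

Step (6a) is one projection. Let $\bar y=(\bar u,\bar t)\in Y$ be the average of the $y_k$. This is a dual gradient method for the constraint $u=v$, with the usual primal averaging [15].

For each upper facet put $D_i=\ell_i(0)-\ell^*(0)\ge0$, and let

$$D(r)=\max\{D_i:D_i\le\Lambda r\}.$$

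The set is nonempty because the facet $\ell^*$ contributes 0. The first part of the next lemma is an ordinary convergence estimate. The second part is what produces exactness, because its bound takes at most $m$ values.

**Lemma 4.** *We have $|\bar u-v|\le3\epsilon$ and $s(\bar y)\le2\epsilon r$. If $r\le1/(20M)$, then also $s(\bar y)\le\Lambda D(r)/\eta$.*

PROOF. Put $E_k=(g_k-g^*)/r$. For $|u'|\le\eta$, the point $(u',\ell^*(u'))\in Y$ has both norms at most $2M$. Comparing it with $y_k$ in (6a) gives

$$\frac{s(y_k)}r+E_k^T(u_k-u')+\frac\mu2\|y_k\|^2\le\epsilon. \tag{7}$$

Lemma 3(a) gives $|u_k-v|^2\le8M^2(1+\|y_k\|^2)$. Taking $u'=v$ in (7), and using $8M^2h=\mu\le\epsilon$, we obtain

$$|E_{k+1}|^2\le|E_k|^2+3h\epsilon-2h\,s(y_k)/r .$$

Since $|E_0|\le1$ and $hT\epsilon=1$, summation yields $|E_k|\le2$ and $s(\bar y)\le2\epsilon r$. Also $|\bar u-v|=|E_T-E_0|/(hT)\le3\epsilon$.

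For the second part, (7) with $u'=0$ gives $\frac\mu2\|y_k\|^2\le\epsilon+2M(1+\|y_k\|)$. Hence

$$\|y_k\|\le10M/\mu,\qquad |u_k|\le21M^4/\epsilon\le\Lambda .$$

By optimality in (6a), the affine function

$$\sigma(y)=(t_k-g_k^Tu_k)-(t-g_k^Tu)+\mu r\langle y_k,y-y_k\rangle$$

is nonnegative on $Y$ and vanishes at $y_k$. Here the inner product is that of $\|\cdot\|$. The coefficient of $t$ in $\sigma$ is at most $-1+10Mr\le-1/2$. At the point $y^\circ=(0,b^*)\in Y$,

$$\sigma(y^\circ)\le2r|u_k|+\tfrac14\mu r\|y^\circ\|^2\le\Lambda r/2 .$$

By linear programming duality, $\sigma$ is a nonnegative combination of the slacks of facets tight at $y_k$. The slacks of non-upper facets have nonnegative coefficients of $t$. Thus the upper slacks $\ell_i(u)-t$ have total weight at least $1/2$. Evaluating at $y^\circ$ shows that some upper facet tight at $y_k$ has $D_i\le\Lambda r$.

For this facet, $\ell_i-\ell^*$ is nonnegative on $|u|\le\eta$ and equals $D_i$ at 0. Its slope therefore has norm at most $D_i/\eta$, and

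$$s(y_k)=\ell^*(u_k)-\ell_i(u_k)\le|u_k|D_i/\eta\le\Lambda D(r)/\eta .$$

Averaging completes the proof. ■

A *refinement step* does the following.

1. Run (6) for the $n$ targets $0,\eta e_1,\dots,\eta e_{n-1}$, obtaining $\bar y_0,\dots,\bar y_{n-1}$.
2. Compute the hyperplane $t=\hat\ell(u)$ through these points, and let $g'$ be its slope.
3. Apply Lemma 2 to $t-\hat\ell(u)$, with base point $\bar y_0$ and radius $6M$. If $L$ is the returned value, set $r'=24L/\eta$.

**Lemma 5.** *The refinement step is well defined, and $|g'-g^*|\le r'\le r/2$. If $r\le1/(20M)$, then $r'\le\Gamma\Lambda D(r)/\eta$. If $r'=0$, then $\hat\ell=\ell^*$.*

PROOF. The matrix with rows $\bar u_j-\bar u_0$ differs from $\eta I$ by at most $6\epsilon\sqrt n\le\eta/2$ in operator norm. Hence $\hat\ell$ exists and is unique.

Let $\delta=\max_js(\bar y_j)$ and $e=\ell^*-\hat\ell$. Then $e(\bar u_j)=s(\bar y_j)\in[0,\delta]$, so $|g'-g^*|\le2\sqrt n\,\delta/\eta$.

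Let $V$ be the maximum estimated in step 3. We have $|\bar y_0|\le2M+2\epsilon r\le4M$. Thus $B(\bar y_0,6M)$ contains every $(u,\ell^*(u))$ with $|u|\le\eta$. Since $|\bar u_0|\le\eta/2$,

$$V\ge e(\bar u_0)+\tfrac\eta2|g'-g^*|. \tag{8}$$

Together with $V\le12L$, this gives $|g'-g^*|\le r'$. It also gives $e=0$ if $r'=0$.

On $Y\cap B(\bar y_0,6M)$ we have $t-\hat\ell(u)\le e(u)$, and Lemma 3(a) gives $|u-\bar u_0|\le12M^2$. Hence

$$V\le\delta+24\sqrt nM^2\delta/\eta\le25nM^2\delta/\eta .$$

So $r'\le\Gamma\delta$, and both upper bounds on $r'$ follow from Lemma 4. ■

### 3.4. Termination properties of EFIP

Put

$$k_{\max}=\lceil\log_2(20M^2)\rceil+m\big(2+\lceil\log_2(\Gamma\Lambda^2/\eta)\rceil\big)+1=O(m\log(mn)).$$

---

**Algorithm 1** Exact Facet Identification from Projections (EFIP)

1. Construct the coordinates of Lemma 3. Set $g=0$ and $r=M$.
2. Repeat at most $k_{\max}$ times:
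   - Perform a refinement step. If the $\bar u_j$ are affinely dependent, go to 1.
   - If $r'=0$, return $t\le\hat\ell(u)$ if $z$ violates it, and otherwise go to 1.
   - Set $g\leftarrow g'$ and $r\leftarrow r'$.
3. Go to 1.

---

**Theorem 1.** *Let $Y\subset\mathbb R^n$, $n\ge2$, be a full-dimensional polyhedron with at most $m$ facets, and let $z\notin Y$. Algorithm 1 returns a facet inequality of $Y$ violated by $z$. Its expected numbers of projections and operations are bounded by a polynomial in $m,n$, independently of $Y$ and $z$.*

PROOF. Suppose $r'=0$, whether or not Lemma 3(b) holds. Then $\bar y_0$ is a local, hence global, maximizer of $t-\hat\ell(u)$ on $Y$. The inequality $t\le\hat\ell(u)$ is therefore valid. It is tight at $n$ affinely independent points of $Y$, so it defines a facet. Thus every output is correct.

Each trial has polynomial cost. It remains to show that a trial succeeds when Lemma 3(b) holds.

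In that case $r$ is at least halved in each step. After $\lceil\log_2(20M^2)\rceil$ steps we have $r\le1/(20M)$. By Lemma 5, every later step with $r'>0$ can be charged to an upper facet $i$ satisfying

$$0<D_i\le\Lambda r,\qquad r'\le\Gamma\Lambda D_i/\eta .$$

All steps charged to $i$, except possibly the first, have $r\in[D_i/\Lambda,\ \Gamma\Lambda D_i/\eta]$. So at most $2+\log_2(\Gamma\Lambda^2/\eta)$ steps are charged to $i$. Hence $r'=0$ occurs within $k_{\max}$ steps, and then $\hat\ell=\ell^*$. ■

Charging scales to individual constraints is in the spirit of [9, 16], where the constraints are explicitly available.

**Remark 1.** The random choices can be fixed in advance for given $m,n$. Slabs have VC dimension $O(n)$. By uniform convergence [17], there is a list of polynomially many points of the sampling cube that estimates the probability of every slab within $1/(2m^2)$. For every instance, at most three quarters of the list lies in the slabs excluded in Lemma 3. Trying the whole list gives a deterministic polynomial worst-case bound. We prove the existence of this list and do not construct it explicitly.

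## 4. Exact termination for strictly convex costs

### 4.1. Coupling blocks of full column rank

**Assumption 1.** Each $R_i$ is positive definite and each $A_i$ has full column rank.

The rank condition holds, for example, in consensus and exchange formulations. Any strictly convex quadratic program can be put in this form by distributing its constraints over two or more copies of the variable and equating the copies.

Under Assumption 1, for any $x$ the coordinator can solve $A_i^T\theta=R_ix+c_i$. With this $\theta$ and $\alpha=1$, the solution of (2) is the projection of $x$ onto $Y_i$ in the $R_i$-norm. It can be recovered from the reply $A_iy_i$. One round thus provides one projection.

---

**Algorithm 2** Dual decomposition with facet identification

1. Compute the affine hull $Q_i$ of each $Y_i$.
2. Solve the *master problem*, which is (1) with $Q_i$ in place of $Y_i$. If it is infeasible, report infeasibility. Otherwise let $z$ be its solution and $\theta^*$ a multiplier of its coupling equations.
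3. Project each $z_i$ onto $Y_i$. If no $z_i$ moves, return $z$ and $\theta^*$.
4. Choose $i$ with $z_i\notin Y_i$. Find a violated facet of $Y_i$, add it to the description of $Q_i$, and go to 2.

---

**Theorem 2.** *Under Assumption 1, Algorithm 2 terminates exactly and solves at most $m+1$ master problems. Its expected number of rounds is polynomial in $m,n$. Its expected number of operations outside the master problems is polynomial in $m,n,q$. If (1) is feasible, the subproblem solutions at the returned multiplier $\theta^*$ satisfy the coupling equations exactly and are optimal.*

PROOF. For step 1, use coordinates in which the $R_i$-norm is Euclidean, and obtain a point $w\in Y_i$. Maintain a list of vectors parallel to the affine hull and a list of vectors normal to it. Choose $f\ne0$ orthogonal to both lists and project $w\pm f$.

If both projections equal $w$, then $f$ is a new normal. Otherwise some projection $x$ has $f^T(x-w)\neq0$, and $x-w$ is a new independent direction. After $\dim y_i$ repetitions, the hull is known.

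In orthonormal coordinates of its hull, $Y_i$ is full-dimensional. Step 4 is then Theorem 1 if the dimension is at least 2. In dimension 1, the projection of $z_i$ is the required facet. In dimension 0, step 4 does not occur.

We always have $Y_i\subset Q_i$, so both stopping rules are correct. Each added facet is new, because $z_i\in Q_i$ violates it. There are at most $m$ facets in total, which gives the bounds.

At termination, $z_i$ minimizes $\mathcal J_i(y_i)-\theta^{*T}A_iy_i$ over $Q_i$ and belongs to $Y_i$. It is therefore the unique solution of (2) at $\theta^*$. ■

**Remark 2.** The same loop computes the exact nearest point of an intersection of polyhedra, or shows that the intersection is empty. It uses polynomially many projections onto the individual polyhedra in expectation, and at most $m+1$ master problems. The angles between the polyhedra, which govern the speed of alternating projections, do not enter the bound.

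### 4.2. The rank condition cannot be dropped

**Theorem 3.** *For every $T$ there is a finite family of feasible instances of (1), with $p=q=1$, $n=3$, $m=5$ and bounded $Y_1$, with the following property. The instances have the same strictly convex cost and the same coupling equation. Every randomized coordinator using at most $T$ rounds terminates exactly with probability less than $1/4$ on one of them.*

PROOF. Put $K=2^{T+3}$, $\delta_1=1/2$, $\delta_{j+1}=\delta_j^2/12$, $\varepsilon=\delta_K^2/4$ and $W=\sqrt{6/\varepsilon}$. Write the variable as $x\in\mathbb R^3$. The cost is $\frac12(\varepsilon x_1^2+x_2^2+x_3^2)$ and the coupling equation is $x_1=1/2$.

For $\delta\in\{\delta_1,\dots,\delta_K\}$, put $v=1+\delta$ and $w=\sqrt{W^2-v^2-1}$. The local polyhedron is the triangle with vertices

$$P=(0,v,w),\qquad Q=(v,v,W),\qquad E=(2,2,W).$$

The numbers $w(W-w)$ and $W(W-w)$ have mean $(v^2+1)/2=v+\delta^2/2$. Each differs from this mean by $(W-w)^2/2\le6/W^2=\varepsilon\le\delta^2/4$. Therefore

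$$v(1+\delta^2/6)\le w(W-w)\le W(W-w)\le v^2. \tag{9}$$

A point $x$ solves (2) with $\alpha=1$ exactly when $\nu=(\theta-\varepsilon x_1,-x_2,-x_3)$ is an outer normal of the triangle at $x$.

*Low multipliers.* Let $\theta\le1+\delta^2/6$ and $x=P$. By (9),

$$\nu^T(Q-P)=\theta v-w(W-w)\le0,\qquad \nu^T(E-Q)=(2-v)(\theta-v)\le0 .$$

So $P$ is the solution, and the reply is $(0,(W^2-1)/2)$.

*High multipliers.* Let $\theta\ge1+2\delta$, $t=\min\{2,\theta/(1+\varepsilon)\}>v$ and $x=(t,t,W)$. This point is optimal on the edge $QE$. Moreover,

$$\nu^T(P-Q)=-v(\theta-\varepsilon t)+W(W-w)\le-vt+v^2\le0 .$$

So it is optimal on the triangle, and the reply depends only on $\theta$.

Consequently, a multiplier outside $I_\delta=(1+\delta^2/6,\,1+2\delta)$ reveals only on which side of $I_\delta$ it lies. These $K$ intervals are disjoint. Rounds with $\alpha=0$ can be answered by $P$ or $E$ according to the sign of $\theta$, and reveal nothing.

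*The optimum.* At $x=P+(Q-P)/(2v)$, choose $\theta$ so that $\nu^T(Q-P)=0$. Then (9) gives $\nu_1=x_3(W-w)/v\le v$, and hence $\nu^T(E-Q)\le0$. This point is therefore the unique optimum of (1). Its second coordinate $v$ identifies the instance. A convex combination of subproblem solutions obtained outside $I_\delta$ cannot be optimal: if its first coordinate is $1/2$, its second exceeds $v$.

Now fix a deterministic coordinator, and consider its binary decision tree for replies outside the hidden interval. There are fewer than $2^T$ query nodes, and each query lies in at most one interval. There are at most $2^T$ leaves, and each output is correct for at most one instance. The coordinator thus succeeds on fewer than $2^{T+1}=K/4$ instances. Averaging over the random choices proves the theorem. ■

**Remark 3.** These instances are extremely ill conditioned, and the proof uses the fact that $x_2,x_3$ are not reported. The theorem excludes bounds in the dimensions alone. It does not exclude bounds that grow very slowly with a condition number.

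## 5. Exact termination for linear costs

The obstruction of Theorem 3 disappears for linear costs, although the coordinator still sees only a projection of each subproblem solution.

**Assumption 2.** Each $R_i$ is zero, each $Y_i$ is bounded, and the subsystems solve (2) at vertices, with ties broken arbitrarily.

Aggregate the blocks, so that $y$ is a vertex of $\{Cy\le d\}$. Write the total reply as $(u,\gamma)=(b-Ay,\ c^Ty)\in\mathbb R^{q+1}$. It minimizes $\alpha\gamma+\theta^Tu$. We first suppose that a finite list of candidate replies is given, and then show how to generate such lists.

### 5.1. A given list of replies

We use the centerpoint theorem: every nonempty finite set in $\mathbb R^q$ admits a point such that each closed halfspace containing that point contains at least a fraction $1/(q+1)$ of the set. See [18] for its use in oracle algorithms.

**Lemma 6.** *Under Assumption 2, let $\mathcal C\subset\mathbb R^{q+1}$ be finite. Within $O(q^2\log(|\mathcal C|+2))$ rounds, the coordinator can terminate exactly or obtain a reply outside $\mathcal C$.*

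PROOF. We form two sets of candidate multipliers.

- For each subset of at most $q$ points of $\mathcal C$, put into $\Theta_0$ one solution of the equations $\theta^Tu=1$, if there is one.
- For each subset of at most $q+1$ points, put into $\Theta_1$ the $\theta$-part of one solution $(\theta,\zeta)$ of the equations $\zeta=\gamma+\theta^Tu$, if there is one.

Each set has at most $(|\mathcal C|+1)^{q+1}$ elements.

For $\alpha=0$ and then $\alpha=1$, repeat the following until no element of $\Theta_\alpha$ remains. Announce $\alpha$ and a centerpoint $\theta$ of the remaining elements. On receiving $(u,\gamma)$, discard every $\theta'$ with $\theta'^Tu\le\theta^Tu$. This takes the stated number of rounds.

We stop early if a reply lies outside $\mathcal C$. We also stop if $\alpha=0$ and $\theta^Tu>0$, which proves infeasibility. Otherwise, let $X\subset\mathcal C$ be the set of all replies.

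Suppose that 0 is not in the convex hull of their $u$-parts. Then $\{\theta:\theta^Tu\ge1\text{ on }X\}$ is nonempty. A minimal face of it is the solution set of at most $q$ of its equations, so it contains an element $\theta'$ of $\Theta_0$. But $\theta'$ was discarded by a reply with $\theta'^Tu\le0$, a contradiction.

So some convex combination of the replies satisfies the coupling equations. By linear programming duality, the least cost of such a combination is

$$\zeta'=\max\{\zeta:\zeta\le\gamma+\theta^Tu\text{ on }X\}.$$

This maximum is attained on a whole minimal face, and hence at some $\theta'\in\Theta_1$. In the round that discarded $\theta'$,

$$\zeta'\le\gamma+\theta'^Tu\le\gamma+\theta^Tu\le\mathcal J^*,$$

where the last step is weak duality. The cheapest combination is therefore optimal. ■

### 5.2. Generating the lists

We use Bézout's inequality in the following form [19]. Let $W\subset\mathbb C^k$ be an irreducible variety, and let $f$ be a polynomial of degree at most $n$ that does not vanish identically on $W$. Then the irreducible components of $W\cap\{f=0\}$ have dimension $\dim W-1$, and their degrees sum to at most $n\deg W$.

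**Theorem 4.** *Under Assumption 2, a deterministic coordinator with unrestricted computation, using both values of $\alpha$, terminates exactly within $O(q^2m^2n^3\log(mnq))$ rounds.*

PROOF. The hidden data $\omega=(C,d)$ form a point of $\mathbb R^k$, with $k=m(n+1)$. By Cramer's rule, the reply belonging to a basis $B$ of $n$ rows is $P_B(\omega)/Q_B(\omega)$. Here $Q_B=\det C_B$, and the $q+1$ components $P_{B,l}$ are known polynomials of degree at most $n$. There are at most $m^n$ bases.

We maintain a family $\mathcal W_j$ of irreducible varieties of dimension $k-j$, one of which contains $\omega$. Initially $\mathcal W_0=\{\mathbb C^k\}$. Let $\mathcal C_j$ consist of the real vectors $x$ such that, for some $W\in\mathcal W_j$ and some $B$,

$$Q_B\not\equiv0\quad\text{and}\quad P_B\equiv xQ_B\qquad\text{on }W .$$

Each pair $(W,B)$ contributes at most one vector.

Run Lemma 6 with $\mathcal C_j$. If it produces a reply $x\notin\mathcal C_j$, let $\mathcal W_{j+1}$ consist of all irreducible components of the sets

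$$W\cap\{P_{B,l}-x_lQ_B=0\}.$$

Here $W\in\mathcal W_j$, and $B,l$ range over the choices for which the polynomial does not vanish identically on $W$.

To check the invariant, take $W\ni\omega$ and a basis $B$ of the vertex that produced $x$. Then $Q_B(\omega)\neq0$ and $P_B(\omega)=xQ_B(\omega)$. Since $x\notin\mathcal C_j$, some polynomial $P_{B,l}-x_lQ_B$ does not vanish identically on $W$. Hence a member of $\mathcal W_{j+1}$ contains $\omega$.

The dimension drops at each update, so Lemma 6 is run at most $k+1$ times. By Bézout's inequality, the degrees in $\mathcal W_j$ sum to at most $(m^n(q+1)n)^j$. Thus $\log(|\mathcal C_j|+2)=O(kn\log(mnq))$, and the total number of rounds is $O(q^2k^2n\log(mnq))$. ■

## 6. Conclusion

With exact arithmetic, poor conditioning need not delay the exact termination of dual decomposition. For strictly convex costs and coupling blocks of full column rank, polynomially many rounds in expectation and at most $m+1$ master problems give a multiplier whose subproblem solutions are feasible and optimal. For linear costs under Assumption 2, polynomially many rounds suffice without a rank condition. For strictly convex costs with unpriced, unreported variables, no bound in the dimensions exists.

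These are complexity results, and we report no numerical experiments. The polynomial in Theorem 2 has high degree, the master problems are counted as calls, and the bit length of intermediate numbers is not controlled. Future work could lower the degree, make the coordinator of Theorem 4 efficient, and decide whether reporting the unpriced variables removes the obstruction of Theorem 3.
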